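\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\title{Global Energy Decay for a Nonlinear Cable-Mass PDE System\\ with Interior or Boundary Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a damped 1D wave equation coupled to a mass-spring system at each end, where one spring has a nonlinear restoring term. Batten, Shoori, Singler, and Weerasinghe proved exponential energy decay for sufficiently smooth solutions when the damping form is elliptic. We remove both hypotheses. Suppose the interior viscous and Kelvin-Voigt coefficients are bounded, nonnegative, and not both zero, and the latter has a Lipschitz square root. Then every unforced finite energy solution decays exponentially, with the same constants for all initial data and all nondecreasing spring nonlinearities. For arbitrary nonzero bounded damping, every such solution tends to zero. If the nonlinearity is at least cubic at the origin, the system also inherits the exponential or polynomial decay rates of its linearization on bounded sets of data. For such springs, and with damping on the masses only, the energy is integrable in time exactly when the data lie in the domain of the linear generator. In this case we find the exact constants in the worst case $1/t$ energy decay and in the $t^{-3/4}$ law for the distance between the nonlinear and linear solutions.
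\end{abstract}

\section{Introduction}

Wave equations with dynamic boundary conditions model cables, cranes, and other flexible structures attached to rigid bodies. Their stability depends delicately on the location of the damping, because a point mass reflects high frequency waves almost perfectly. A nonlinear spring adds a further difficulty, since the frequency of the attached mass then depends on the energy of the solution.

Batten, Shoori, Singler, and Weerasinghe \cite{BSSW} considered a cable with a mass-spring system at each end, a cubic spring at the right end, and constant damping coefficients. Their main stability result \cite[Theorem 4.3]{BSSW} gives exponential energy decay under two hypotheses: the solution is sufficiently smooth, and the damping form is $H$-elliptic, i.e., the dissipation dominates the whole kinetic energy at each instant. They left open when the smoothness holds, and also the cases of only viscous or only Kelvin-Voigt interior damping.

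The objective of this work is to determine the decay of all finite energy solutions. We allow bounded nonnegative damping coefficients that vary in space, and a general restoring force. Theorem \ref{thm:exp} proves exponential decay for any nonzero interior damping whose Kelvin-Voigt coefficient has a Lipschitz square root. It assumes a growth condition on the spring that every nondecreasing force satisfies, and its constants do not depend on the data or on the strength of the spring. Theorem \ref{thm:transfer} proves that any nonzero damping drives every unforced solution to zero. For springs that are at least cubic at the origin, it also transfers linear decay rates to data of any size. For these springs, Theorem \ref{thm:boundary} gives sharp asymptotics when only the masses are damped. Together, the results cover every choice of damping parameters in the model of \cite{BSSW}.

The closest linear result we know is due to Dahmani, Chitour, Nguyen, and Roman \cite{DCNR}. Their main $L^2$ theorem gives exponential decay with dampers at both dynamic boundaries and viscous damping bounded below on an interval; they also treat variable tension and $L^p$ spaces, which we do not. Velocity damping on a tip mass alone is known not to stabilize a linear cable uniformly; see \cite{MRC} and the discussion in \cite{DCNR}. Optimal rational rates for smooth data are also familiar for linear hybrid systems (see, e.g., \cite{Wehbe}), and we claim no novelty for the linear exponent $1/t$. Our regularity condition on the Kelvin-Voigt coefficient is of the type used in \cite{LiuRao,Tebou}. For a clamped string, a discontinuous coefficient can destroy exponential stability \cite{LiuLiu}.

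Nonlinear dynamic boundary conditions are studied in \cite{MSA,SZ,VFP}. These works use dissipation at a boundary: a damper on the nonlinear oscillator, a strictly input-passive controller, or a Neumann feedback. In our first two theorems both masses may be undamped. Linear decay rates have been transferred to systems with monotone nonlinear damping in \cite{PS}, and to semilinear waves with regular data in \cite{JL}. Here the nonlinearity is conservative, and the comparison with the linear flow holds for all finite energy data.

Several of our tools are borrowed. The passage from frequency estimates to time integrals by a cutoff and Plancherel's theorem is as in \cite{BZ}. The potential energy is estimated as in \cite{BSSW,FL}. Lemma \ref{lem:popov} adapts the idea behind Popov's criterion; see \cite{CLS}. The Appendix uses the standard method of quadratically close eigenvectors; see \cite{Guo}. What links these tools is Lemma \ref{lem:freq}, which bounds velocities by the dissipation regardless of the force acting on the right mass.

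\section{The Model}

Let $w(t,x)$ be the displacement of the cable, let $w_0(t)=w(t,0)$ and $w_l(t)=w(t,l)$ be the displacements of the masses, and let $S=\beta^2w_x+\gamma(x)w_{tx}$ be the stress. The system is
\begin{subequations}\label{eq:model}
\begin{align}
w_{tt}+\alpha(x)w_t&=S_x,\qquad 0<x<l,\\
m_0\ddot w_0+\alpha_0\dot w_0+k_0w_0&=S(t,0)+u(t),\\
m_l\ddot w_l+\alpha_l\dot w_l+k_lw_l&=-S(t,l)-g(w_l).
\end{align}
\end{subequations}
Throughout, $l,\beta,m_0,m_l,k_0,k_l$ are positive, $\alpha_0,\alpha_l\ge0$, and $\alpha,\gamma\in L^\infty(0,l)$ are nonnegative. We call these the \emph{linear parameters}. The letters $C$ and $c$ denote positive constants that depend only on them. The system has \emph{interior damping} if $\alpha+\gamma$ is positive on a set of positive measure. It is \emph{damped} if it has interior damping or $\alpha_0+\alpha_l>0$.

We always assume $g\in C^1(\R)$ and $sg(s)\ge0$, and we set $G(s)=\int_0^sg\ge0$. Some results need one of the following conditions.
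\begin{description}
\item[(G1)] There is $\theta\ge1$ such that $G(s)\le\theta sg(s)$ for all $s$.
\item[(G2)] $g'(s)=O(s^2)$ as $s\to0$.
\end{description}
Every nondecreasing $g$ satisfies (G1) with $\theta=1$. The model of \cite{BSSW} has constant $\alpha,\gamma$ and $g(s)=k_3s^3$ with $k_3>0$, so it satisfies both conditions.

\subsection{The Energy Function}

We use the spaces of \cite{BSSW}. Let $H=L^2(0,l)\times\R^2$, and let $V\subset H$ consist of the triples $[w,w(0),w(l)]$ with $w\in H^1(0,l)$. We identify $V$ with $H^1(0,l)$. The norms are
\[
\|[w,w_0,w_l]\|_H^2=\int_0^lw^2\,dx+m_0w_0^2+m_lw_l^2,\qquad
\|w\|_V^2=\beta^2\int_0^lw_x^2\,dx+k_0w(0)^2+k_lw(l)^2 .
\]
The $V$ norm is equivalent to the $H^1$ norm, and $V$ is dense in $H$. The state space is $\HH=V\times H$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. The state is $X=[z,v]$, where $z=[w,w_0,w_l]$ and $v=\dot z$. Writing $y=w_l$, the energy is
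\[
E(t)=\tfrac12\|X(t)\|^2+G(y(t)).
\]

\subsection{Variational Form}

Let $\sigma_1$ be the $V$ inner product. Define $\Lambda:V\to U=L^2(0,l)^2\times\R^2$ and the damping form by
\[
\Lambda v=[\sqrt\gamma\,v_x,\ \sqrt\alpha\,v,\ \sqrt{\alpha_0}\,v(0),\ \sqrt{\alpha_l}\,v(l)],\qquad
\sigma_2(v,\psi)=(\Lambda v,\Lambda\psi)_U.
\]
The weak form of \eqref{eq:model} is
\[
\langle\ddot z,\psi\rangle+\sigma_2(\dot z,\psi)+\sigma_1(z,\psi)+g(y)\psi(l)=u\,\psi(0),\qquad\psi\in V.
\]
Let $A_j:V\to V'$ be the operator of $\sigma_j$, and define
\[
\A[z,v]=[v,-A_1z-A_2v],\qquad D(\A)=\{[z,v]\in V\times V:A_1z+A_2v\in H\}.
\]
Let $B_0=[0,[0,m_0^{-1},0]]$ and $B_l=[0,[0,0,m_l^{-1}]]$, so that $(X,B_0)=v_0$ and $(X,B_l)=v_l$ are the velocities of the masses. The system becomes
\begin{equation}\label{eq:abstract}
\dot X=\A X-g(y)B_l+uB_0,\qquad X(0)=X_0\in\HH,
\end{equation}
and a \emph{solution} always means a mild solution. We also need the static deflection under a unit load on the right mass. This is $q=[z_q,0]$, where $\sigma_1(z_q,\psi)=\psi(l)$ for all $\psi\in V$. It satisfies
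\begin{equation}\label{eq:q}
q\in D(\A),\qquad \A q=-B_l,\qquad y=(X,q).
\end{equation}
For frequency arguments we complexify all spaces, with inner products linear in the first argument.

\section{The Linear Problem}

\subsection{Well-Posedness}

\begin{lemma}\label{lem:gen}
The operator $\A$ has a bounded inverse and generates a contraction semigroup $T(t)$. If $J[z,v]=[z,-v]$, then $\A^*=J\A J$ and $T(t)^*=JT(t)J$.
\end{lemma}
\begin{proof}
We have $\re(\A[z,v],[z,v])=-\|\Lambda v\|_U^2$ and $\A^{-1}[F_1,F_2]=[-A_1^{-1}(F_2+A_2F_1),F_1]$. Since $\A^{-1}$ is bounded, small positive numbers lie in the resolvent set, and the Lumer-Phillips theorem \cite[Section 1.4]{Pazy} applies. The form
\[
(\A^{-1}F,J\tilde F)=-(F_2,\tilde F_1)_H-\sigma_2(F_1,\tilde F_1)-(F_1,\tilde F_2)_H
\]
is symmetric. Thus $J\A^{-1}$ is self-adjoint, which gives the last statement.
\end{proof}

The next lemma is the reason no smoothness assumption is needed. For $\tau\ge2$, let $\chi(t)=\min\{t,1,\tau-t\}$ on $[0,\tau]$ and $\chi=0$ elsewhere. A hat denotes the unitary Fourier transform in time.

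\begin{lemma}\label{lem:mild}
Let $X=[z,v]$ be the mild solution of $\dot X=\A X+[0,f]$, with $X(0)\in\HH$ and $f\in L^2(0,\tau;H)$. Then $z\in C^1([0,\tau];H)$ and $\dot z=v$. There is $d\in L^2(0,\tau;U)$, equal to $\Lambda v$ for classical solutions, such that for $0\le s\le t\le\tau$,
\begin{align}
\Big[\tfrac12\|X\|^2\Big]_s^t&=\int_s^t\big((f,v)_H-\|d\|_U^2\big),\label{eq:linenergy}\\
\Big[(v,z)_H+\tfrac12\sigma_2(z,z)\Big]_s^t&=\int_s^t\big(\|v\|_H^2-\|z\|_V^2+(f,z)_H\big).\label{eq:virial}
\end{align}
If $\tau\ge2$, then for each $\omega\in\R$ we have $\widehat{\chi X}(\omega)\in D(\A)$ and
\begin{equation}\label{eq:fourier}
(i\omega-\A)\widehat{\chi X}=\widehat{\dot\chi X}+[0,\widehat{\chi f}],\qquad \Lambda\widehat{\chi v}=\widehat{\chi d}.
\end{equation}
\end{lemma}
\begin{proof}
If $X(0)\in D(\A)$ and $f\in C^1$, the solution is classical, and the identities follow by differentiation and integration by parts. In general, approximate $X(0)$ and $f$ by such data. The solutions $X_n$ converge to $X$ in $C([0,\tau];\HH)$. Applying \eqref{eq:linenergy} to $X_n-X_m$ shows that $\Lambda v_n$ is Cauchy in $L^2(0,\tau;U)$. Let $d$ be its limit. Then $\dot z=v$, \eqref{eq:linenergy}, and \eqref{eq:virial} pass to the limit, and so does the first identity in \eqref{eq:fourier}, because $\A$ is closed. Finally, $\widehat{\chi v_n}(\omega)$ is the first component of $\A\widehat{\chi X_n}(\omega)$. It therefore converges in $V$, which gives the second identity.
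\end{proof}

\subsection{A Frequency Estimate}

In the following lemma, $\zeta$ is an arbitrary force on the right mass. The essential point is that $\zeta$ does not appear in the first bound of (a) or in (c).

\begin{lemma}\label{lem:freq}
Assume the system is damped. Let $\omega\in\R$, $Y=[z,v]\in D(\A)$, $F\in\HH$, and $\zeta\in\mathbb C$ satisfy $(i\omega-\A)Y=F+\zeta B_l$. Set
\[
\delta=\|\Lambda v\|_U+\|F\|,\qquad\delta_\omega=(1+|\omega|)\|\Lambda v\|_U+\|F\|.
\]
\begin{itemize}
\item[(a)] $|v(l)|\le C\delta_\omega$ and $|v(l)|\le C(\delta+|\zeta|)$.
\item[(b)] If $\zeta=0$, then $\|Y\|\le C\delta_\omega$.
\item[(c)] If there is interior damping and $\sqrt\gamma$ is Lipschitz on $[0,l]$, then $\|v\|_H\le C\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is immediate if $\alpha_l>0$. It therefore suffices to consider two cases: (I) there is interior damping or $\alpha_0>0$; (II) $\alpha_l>0$ and $\zeta=0$.

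Write $F=[F_1,F_2]$ with $F_2=[h,h_0,h_l]$, and use primes for $x$ derivatives. The equation says that $i\omega z=v+F_1$ and
\begin{equation}\label{eq:weak}
i\omega(v,\psi)_H+\sigma_1(z,\psi)+\sigma_2(v,\psi)=(F_2,\psi)_H+\zeta\overline{\psi(l)},\qquad\psi\in V.
\end{equation}
Hence $S=\beta^2z'+\gamma v'$ belongs to $H^1(0,l)$, and
\begin{gather}
S'=(i\omega+\alpha)v-h,\qquad i\omega S=(\beta^2+i\omega\gamma)v'+\beta^2F_1',\label{eq:ode}\\
\begin{aligned}
S(0)&=(i\omega m_0+\alpha_0)v(0)+k_0z(0)-m_0h_0,\\
-S(l)&=(i\omega m_l+\alpha_l)v(l)+k_lz(l)-m_lh_l-\zeta.
\end{aligned}\label{eq:bc}
\end{gather}

\textbf{Step 1:} We show $\|v\|_V\le C\delta$ for $|\omega|\le1$. Multiplying \eqref{eq:weak} by $i\omega$ gives
\begin{equation}\label{eq:weakv}
\sigma_1(v,\psi)+i\omega\sigma_2(v,\psi)-\omega^2(v,\psi)_H=i\omega(F_2,\psi)_H-\sigma_1(F_1,\psi).
\end{equation}
This holds when $\psi(l)=0$ in case (I), and for all $\psi\in V$ in case (II). If the claim fails, there are solutions with $\|v_n\|_V=1$, $\delta_n\to0$, and $\omega_n\to\omega$, such that $v_n$ converges weakly in $V$ and uniformly to some $v$. Then $\Lambda v=0$ and
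\[
\beta^2v''=-\omega^2v,\qquad\beta^2v'(0)=(k_0-m_0\omega^2)v(0).
\]
In case (II), also $-\beta^2v'(l)=(k_l-m_l\omega^2)v(l)$.

The function $v$ is analytic. If $\alpha\not\equiv0$, it vanishes on a set of positive measure. If $\alpha_0>0$, or in case (II), it has zero Cauchy data at an endpoint. If $\gamma\not\equiv0$, it is constant, and the two displayed equations give $k_0v=0$. So $v=0$ in every case. Now take $\psi=v_n-v_n(l)$ in \eqref{eq:weakv}. The first term tends to $1$ and all the others tend to $0$, a contradiction.

\textbf{Step 2:} Let $|\omega|\ge1$. We show that
\begin{equation}\label{eq:sup}
\max_{[0,l]}(|S|+|v|)\le C\delta_\omega,
\end{equation}
and that $\delta_\omega$ can be replaced by $\delta$ if $\gamma\equiv0$ and $\alpha\not\equiv0$. By \eqref{eq:ode},
\[
(S\pm\beta v)'=\pm\frac{i\omega}{\beta}(S\pm\beta v)+\alpha v-h\mp\Big(\frac{i\omega}\beta\gamma v'+\beta F_1'\Big).
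\]
Thus $S\pm\beta v=c_\pm e^{\pm i\omega x/\beta}+O(\varepsilon)$ uniformly on $[0,l]$, where $c_\pm$ are complex numbers and $\varepsilon=\delta+|\omega|\|\gamma v'\|_{L^2}\le C\delta_\omega$. It remains to bound $c_\pm$.

For a set $Z\subset(0,l)$ of positive measure,
\[
\int_Z\big|c_+e^{i\omega x/\beta}\pm c_-e^{-i\omega x/\beta}\big|^2dx\ge\Big(|Z|-\Big|\int_Ze^{2i\omega x/\beta}dx\Big|\Big)\big(|c_+|^2+|c_-|^2\big).
\]
The first factor on the right is continuous and positive for $|\omega|\ge1$, and it tends to $|Z|$ as $|\omega|\to\infty$. So it has a positive lower bound, and $|c_+|+|c_-|$ is bounded by a constant times
\[
\varepsilon+\min\big\{\|v\|_{L^2(Z)},\ \|S\|_{L^2(Z)},\ |S(0)|+|v(0)|,\ |S(l)|+|v(l)|\big\}.
\]
If $\alpha\ge c$ on $Z$, the first entry is at most $C\delta$. If $\gamma\ge c$ on $Z$, the second is at most $C\delta$, because \eqref{eq:ode} gives $|S|\le C(|v'|+|F_1'|)$. If $\alpha_0>0$, the third is at most $C\delta_\omega$ by \eqref{eq:bc} and $i\omega z=v+F_1$. The same holds for the fourth in case (II). This proves both claims.

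Steps 1 and 2 give the first bound in (a). For $|\omega|\ge1$, \eqref{eq:bc} and \eqref{eq:sup} give $|\omega||v(l)|\le C(\delta_\omega+|\zeta|)$, and with Step 1 this yields the second bound. If $\zeta=0$, taking $\psi=z$ in \eqref{eq:weak} gives
\[
\|z\|_V^2=(v,v+F_1)_H+(F_2,z)_H-\sigma_2(v,z).
\]
Since $\|v\|_H\le C\delta_\omega$, part (b) follows. We have also proved (c) when $|\omega|\le1$ or $\gamma\equiv0$.

\textbf{Step 3:} Let $|\omega|\ge1$, $\gamma\not\equiv0$, and $\sqrt\gamma$ be Lipschitz. On any fixed nondegenerate closed interval $I$ on which $\gamma>0$, we have
\begin{equation}\label{eq:local}
\|v'\|_{L^2(I)}+\|S\|_{L^2(I)}+\max_I|v|\le C\delta.
\end{equation}
The first two terms were estimated above. For the third, test the first equation of \eqref{eq:ode} with a fixed $\varphi\in C_c^\infty(I)$ of integral one. This gives $|\int v\varphi|\le C\delta$, and the bound on $v'$ does the rest.

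Fix such an interval $I\subset(0,l)$, and choose $I^*=[x_1,x_2]\supset I$ as follows. If $\gamma(0)=0$, let $x_1=0$. Otherwise take $x_1>0$ so small that $\gamma>0$ on $[0,x_1]$. Choose $x_2$ in the same way at the right end. There is a Lipschitz function $\eta$ with $0\le\eta\le\sqrt\gamma$, $\eta=\sqrt\gamma$ on $I^*$, and $\eta(0)=\eta(l)=0$. Put
\[
\Theta^2=\max_{I^*}\big(|S|^2+\beta^2|v|^2\big).
\]
By \eqref{eq:local} on the remaining end intervals, $\|S\|_{L^2(0,l)}+\max_{[0,l]}|v|\le C(\Theta+\delta)$.

Multiply the first equation of \eqref{eq:ode} by $-i\omega\eta^2\bar v$, integrate by parts, use the second equation, and take real parts:
\begin{align*}
\omega^2\|\eta v\|_{L^2}^2&=\re\int_0^l\Big(\beta^2\eta^2(v'+F_1')\bar v'+2i\omega S\eta\eta'\bar v-i\omega\eta^2h\bar v\Big)dx\\
&\le C\delta^2+C(\Theta+\delta)|\omega|\|\eta v\|_{L^2}.
\end{align*}
Therefore $|\omega|\|\eta v\|_{L^2}\le C(\Theta+\delta)$. Next, \eqref{eq:ode} gives
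\[
\tfrac12\big(|S|^2+\beta^2|v|^2\big)'=\re\big[\bar S(\alpha v-h)-\bar v(i\omega\gamma v'+\beta^2F_1')\big].
\]
The $L^1(I^*)$ norm of the right side is at most
\[
C\Theta\delta+|\omega|\|\eta v\|_{L^2}\|\sqrt\gamma\,v'\|_{L^2}\le C\delta(\Theta+\delta).
\]
The mean of $|S|^2+\beta^2|v|^2$ over $I$ is at most $C\delta^2$ by \eqref{eq:local}. Hence $\Theta^2\le C\delta(\Theta+\delta)$. So $\Theta\le C\delta$, and (c) follows.
\end{proof}

\subsection{Polynomial Stability}

\begin{theorem}\label{thm:lin}
If the system is damped, then
\[
\int_0^\infty\|T(t)Y\|^2\,dt\le C\|\A Y\|^2\qquad\text{for all }Y\in D(\A).
\]
Moreover, $\|T(t)\A^{-1}\|\le C(1+t)^{-1/2}$, and $T(t)Y\to0$ for every $Y\in\HH$.
\end{theorem}
\begin{proof}
Let $Y\in D(\A^2)$ and $X=T(t)Y$. Both $X$ and $\dot X$ are classical solutions, so \eqref{eq:linenergy} gives $\|d\|_{H^1(0,\infty;U)}\le C\|\A Y\|$. By \eqref{eq:fourier}, Lemma \ref{lem:freq}(b), and Plancherel's theorem,
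\[
\int\chi^2\|X\|^2\,dt\le C\|\chi d\|_{H^1(\R;U)}^2+C\int\dot\chi^2\|X\|^2\,dt\le C\|\A Y\|^2.
\]
Let $\tau\to\infty$, add the integral over $(0,1)$, and extend to $D(\A)$ by density. The other statements follow because $\|T(t)Y\|$ is nonincreasing and $D(\A)$ is dense.
\end{proof}

When only the masses are damped, the rates can be computed exactly. Define
\begin{equation}\label{eq:kappa}
\kappa=\frac{\beta^2}{l}\Big(\frac{\alpha_0}{m_0^2}+\frac{\alpha_l}{m_l^2}\Big),\qquad
K=\frac{\beta}{2\sqrt\pi\,m_l^2(2\kappa)^{3/2}}.
\end{equation}

\begin{lemma}\label{lem:modes}
Assume $\alpha=\gamma\equiv0$ and $\alpha_0+\alpha_l>0$. Then:
\begin{itemize}
\item[(a)] $\int_0^\infty\|T(t)Y\|^2dt<\infty$ if and only if $Y\in D(\A)$;
\item[(b)] $t\|T(t)\A^{-1}\|^2\to1/(2e\kappa)$ as $t\to\infty$;
\item[(c)] $t^{3/2}\|T(t)q\|^2\to K$ as $t\to\infty$.
\end{itemize}
\end{lemma}
We prove this lemma in the Appendix.

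\section{The Nonlinear Problem}

\begin{theorem}\label{thm:wp}
For $X_0\in\HH$ and $u\in L^2_{\rm loc}[0,\infty)$, problem \eqref{eq:abstract} has a unique global solution. It satisfies $y\in C^1$, $\dot y=v_l$, and
\begin{equation}\label{eq:energy}
E(t)+\int_s^t\|d\|_U^2=E(s)+\int_s^tu\,v_0,\qquad0\le s\le t.
\end{equation}
\end{theorem}
\begin{proof}
The nonlinearity is Lipschitz on bounded sets. The usual contraction argument \cite[Section 6.1]{Pazy} gives a unique local solution, which continues as long as it stays bounded. Apply Lemma \ref{lem:mild} with $[0,f]=uB_0-g(y)B_l$. Since $g(y)v_l=\frac{d}{dt}G(y)$, we obtain \eqref{eq:energy}. As $|v_0|\le(2E/m_0)^{1/2}$, it follows that $E(t)^{1/2}\le E(0)^{1/2}+(2m_0)^{-1/2}\int_0^t|u|$. So the solution is global.
\end{proof}

\subsection{Uniform Exponential Stability}

\begin{theorem}\label{thm:exp}
Assume the system has interior damping, $\sqrt\gamma$ is Lipschitz on $[0,l]$, and $g$ satisfies (G1). There are $M,\mu>0$, depending only on the linear parameters and $\theta$, such that
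\[
E(t)\le Me^{-\mu t}E(0)+M\int_0^te^{-\mu(t-s)}u(s)^2\,ds
\]
for all $X_0\in\HH$, all $u\in L^2_{\rm loc}[0,\infty)$, and all $t\ge0$.
\end{theorem}
\begin{proof}
Let $\tau\ge2$, and put $P=\int_0^\tau u^2$, $W=\int_0^\tau|uv_0|$, and $E^*=E(0)+W$. By \eqref{eq:energy}, for $0\le t\le\tau$,
\[
E(t)\le E^*,\qquad\int_0^\tau\|d\|_U^2\le E^*,\qquad E(\tau)\le E(t)+W.
\]
The constants in Steps 1 and 2 do not depend on $\tau$.

\textbf{Step 1:} We estimate the kinetic energy. By \eqref{eq:fourier}, Lemma \ref{lem:freq}(c) applies to $Y=\widehat{\chi X}$, with $F=\widehat{\dot\chi X}+\widehat{\chi u}B_0$ and $\zeta=-\widehat{\chi g(y)}$. Plancherel's theorem gives
\[
\int_0^\tau\chi^2\|v\|_H^2\le C\int_0^\tau\big(\|d\|_U^2+\dot\chi^2\|X\|^2+u^2\big)\le C(E^*+P).
\]
Since $\chi=1$ outside two unit intervals, $\int_0^\tau\|v\|_H^2\le C(E^*+P)$.

\textbf{Step 2:} We estimate the potential energy. In \eqref{eq:virial} we have $(f,z)_H=uw_0-yg(y)$, and $|uw_0|\le\frac12\|z\|_V^2+Cu^2$. The terms at $t=0$ and $t=\tau$ are bounded by $CE^*$. Thus
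\[
\int_0^\tau\big(\|z\|_V^2+yg(y)\big)\le C(E^*+P).
\]
With (G1) and Step 1, this gives $\int_0^\tau E\le C_1(E^*+P)$, where $C_1=C\theta$.

\textbf{Step 3:} Fix $\tau=\max\{2,8C_1\}$. Then $E(\tau)\le\frac18(E(0)+W+P)+W$. Also,
\[
W\le(2\tau E^*P/m_0)^{1/2}\le\tfrac15E^*+C\tau P,
\]
so $W\le\frac14E(0)+C\tau P$. For a constant $C_2$ depending only on the linear parameters and $\theta$, we obtain
\[
E(\tau)\le\tfrac12E(0)+C_2\int_0^\tau u^2,\qquad E(t)\le\tfrac54E(0)+C_2\int_0^tu^2\quad(0\le t\le\tau).
\]
For the second inequality, we set $u=0$ after time $t$. Iterating over the intervals $[n\tau,(n+1)\tau]$ proves the theorem with $\mu=(\log2)/\tau$.
\end{proof}

For constant coefficients, $H$-ellipticity of $\sigma_2$ forces $\alpha+\gamma>0$, since otherwise $\sigma_2$ vanishes on $H_0^1(0,l)$. Theorem \ref{thm:exp} therefore contains \cite[Theorem 4.3]{BSSW}, with no smoothness assumption. It also covers the following cases, in which $\alpha_0=\alpha_l=0$ and $\sigma_2$ is not $H$-elliptic.
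\begin{description}
\item[Example 1] $\alpha>0$ is constant and $\gamma=0$. This is Example 4 of \cite{BSSW}.
\item[Example 2] $\gamma>0$ is constant and $\alpha=0$. This is Example 5 of \cite{BSSW}.
\item[Example 3] $\alpha$ is the indicator function of any set of positive measure, and $\gamma=0$.
\item[Example 4] $\alpha=0$ and $\gamma(x)=\max\{x-x_0,0\}^2$, where $0<x_0<l$.
\end{description}
For $g(s)=k_3s^3$, the constants $M$ and $\mu$ do not depend on $k_3$. The choice $g=0$ gives the linear exponential stability needed for balanced truncation in these cases.

\subsection{Arbitrary Damping}

From now on $u=0$, and $\gamma$ need only be bounded. We consider data with $\|X_0\|\le R$, and $C_R$ denotes a constant that may also depend on $R$ and $g$. By \eqref{eq:energy}, $E$ is nonincreasing, and
\begin{equation}\label{eq:equiv}
\tfrac12\|X(t)\|^2\le E(t)\le C_R\|X(t)\|^2,\qquad|y(t)|+|\dot y(t)|\le C_R\|X_0\|.
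\end{equation}
The linear system may now decay slowly. Even so, the motion of the right mass is square integrable for every finite energy solution.

\begin{lemma}\label{lem:popov}
If the system is damped, then $\|y\|_{H^1(0,\infty)}\le C_R\|X_0\|$.
\end{lemma}
\begin{proof}
Put $\phi=\chi y$, $N=\chi g(y)$, and $F=\dot\chi X$. Then $N\phi\ge0$ and $|N|\le L|\phi|$, where $L=C_R$. By \eqref{eq:fourier},
\[
(i\omega-\A)\widehat{\chi X}=\hat F-\hat NB_l.
\]
The function $\delta(\omega)=\|\widehat{\chi d}(\omega)\|_U+\|\hat F(\omega)\|$ satisfies $\|\delta\|_{L^2}^2\le CE(0)$, uniformly in $\tau$.

Near $\omega=0$ the resolvent is bounded, and $b(\omega)=((i\omega-\A)^{-1}B_l,q)$ is continuous. By \eqref{eq:q}, $b(0)=\|q\|^2>0$. Choose $\omega_*>0$ so that, for $|\omega|\le\omega_*$, the resolvent is bounded, $|b|\ge c$, and $\re(1/b)\ge c$. On this interval $\hat\phi=-b\hat N+O(\delta)$, and so
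\[
\re\big(\hat N\overline{\hat\phi}\big)\le-c|\hat\phi|^2+C\delta^2.
\]
For $|\omega|>\omega_*$, use $i\omega\hat\phi=\widehat{\chi v_l}+\hat F_1(l)$ and the first bound of Lemma \ref{lem:freq}(a). These give $|\hat\phi|\le C\delta$. By Plancherel's theorem,
\[
0\le\int N\phi\,dt\le-c\|\phi\|_{L^2}^2+C\|\delta\|_{L^2}^2+CL\|\phi\|_{L^2}\|\delta\|_{L^2}.
\]
Hence $\|\phi\|_{L^2}\le C(1+L)\|\delta\|_{L^2}$. The second bound of Lemma \ref{lem:freq}(a) now gives
\[
\|\chi\dot y\|_{L^2}\le C(\|\delta\|_{L^2}+L\|\phi\|_{L^2}).
\]
Let $\tau\to\infty$, and use \eqref{eq:equiv} on $(0,1)$.
\end{proof}

Set $r(t)=\|T(t)q\|$. By Theorem \ref{thm:lin}, $r$ is nonincreasing, $r\in L^2(0,\infty)$, and $r(t)\le C(1+t)^{-1/2}$. This one function controls the effect of the nonlinearity.

\begin{theorem}\label{thm:transfer}
Assume the system is damped and $u=0$.
\begin{itemize}
\item[(a)] $E(t)\to0$ for every $X_0\in\HH$.
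\end{itemize}
Assume also (G2), and let $\|X_0\|\le R$.
\begin{itemize}
\item[(b)] Suppose $r(t)\le M/\rho(t)$, where $\rho(t)=(1+t)^p$ or $\rho(t)=e^{\mu t}$ with $p,\mu>0$. (The choice $p=1/2$ is always possible.) Then, with $C_R$ depending also on $M$ and $\rho$,
\[
|y(t)|\le\frac{C_R\|X_0\|}{\rho(t)},\qquad\|X(t)-T(t)X_0\|\le\frac{C_R\|X_0\|^3}{\rho(t)}.
\]
\item[(c)] $\|X-T(\cdot)X_0\|_{L^2(0,\infty;\HH)}\le C_R\|X_0\|^3$. If $X_0\in D(\A)$, then $\int_0^\infty E\,dt\le C_R\|\A X_0\|^2$ and $tE(t)\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
The solution satisfies
\begin{equation}\label{eq:duhamel}
X(t)=T(t)X_0-\int_0^tg(y(s))T(t-s)B_l\,ds.
\end{equation}
By \eqref{eq:q}, $T(t-s)B_l=\frac{d}{ds}T(t-s)q$. Set $\xi=g'(y)\dot y$ and integrate by parts:
\begin{equation}\label{eq:parts}
X(t)-T(t)X_0=g(y(0))T(t)q-g(y(t))q+\int_0^t\xi(s)T(t-s)q\,ds.
\end{equation}

\textbf{Step 1:} Lemma \ref{lem:popov} gives $y(t)\to0$ and $\xi\in L^2(0,\infty)$. The convolution of the two $L^2$ functions $r$ and $|\xi|$ tends to zero at infinity. So the right side of \eqref{eq:parts} tends to zero. Since $T(t)X_0\to0$, this proves (a).

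\textbf{Step 2:} Assume (G2). Then $|g(y)|\le C_R|y|^3$ and $|\xi|\le C_R\|X_0\|y^2$. Since $Jq=q$, Lemma \ref{lem:gen} gives
\[
|(T(t)Y,q)|=|(Y,JT(t)q)|\le r(t)\|Y\|,\qquad Y\in\HH.
\]
Take the inner product of \eqref{eq:duhamel} with $q$, and use $\rho(t)\le\rho(s)\rho(t-s)$:
\[
\rho(t)|y(t)|\le M\|X_0\|+C_R\int_0^ty(s)^2\,\rho(s)|y(s)|\,ds.
\]
By Lemma \ref{lem:popov}, $\int_0^\infty y^2\le C_R$. Gronwall's inequality gives the bound on $y$ in (b).

\textbf{Step 3:} The first two terms on the right of \eqref{eq:parts} are bounded by $C_R\|X_0\|^3/\rho(t)$. For the third it suffices to show
\[
\int_0^tr(t-s)y(s)^2\,ds\le C_R\|X_0\|^2/\rho(t).
\]
If $\rho$ is exponential, insert the bounds on $r$ and $y$ and integrate. If $\rho$ is polynomial, split the integral at $t/2$. It is then at most
\[
r(t/2)\|y\|_{L^2}^2+\|r\|_{L^2}\|y\|_{L^2}\sup_{s\ge t/2}|y(s)|,
\]
and $\rho(t)\le2^p\rho(t/2)$. This completes (b).

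\textbf{Step 4:} By Lemma \ref{lem:popov}, $\|g(y)\|_{L^2}+\|\xi\|_{L^1}\le C_R\|X_0\|^3$. Since $r\in L^2$, Young's inequality in \eqref{eq:parts} gives the first statement of (c). The integral bound on $E$ follows from Theorem \ref{thm:lin} and \eqref{eq:equiv}. Finally, $tE(t)\le2\int_{t/2}^tE\to0$.
\end{proof}

\begin{corollary}\label{cor:rates}
Assume the system is damped, $u=0$, and (G2) holds. Let $\mu,p>0$.
\begin{itemize}
\item[(a)] $\|T(t)\|=O(e^{-\mu t})$ if and only if, for each $R$, we have $E(t)\le C_Re^{-2\mu t}\|X_0\|^2$ whenever $\|X_0\|\le R$.
\item[(b)] $\|T(t)\A^{-1}\|=O(t^{-p})$ if and only if, for each $R$, we have $E(t)\le C_R(1+t)^{-2p}\|\A X_0\|^2$ whenever $X_0\in D(\A)$ and $\|X_0\|\le R$.
\end{itemize}
\end{corollary}
\begin{proof}
Since $q\in D(\A)$, each linear bound implies the corresponding bound on $r$. Theorem \ref{thm:transfer}(b) and \eqref{eq:equiv} then give the nonlinear bound. Conversely, let $X^\varepsilon$ be the solution with data $\varepsilon Y$. Theorem \ref{thm:transfer}(b) with $p=1/2$ shows that $\varepsilon^{-1}X^\varepsilon(t)\to T(t)Y$ as $\varepsilon\to0$. So each nonlinear bound with $R=1$ implies the linear one.
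\end{proof}

\subsection{Damping on the Masses Only}

The last theorem shows that Theorem \ref{thm:exp} fails without interior damping, and that the exponent in the rate $1/t$ of Theorem \ref{thm:transfer} cannot be improved. It includes the case $\alpha_l=0$, in which the only damper and the nonlinear spring are at opposite ends.

\begin{theorem}\label{thm:boundary}
Assume $\alpha=\gamma\equiv0$, $\alpha_0+\alpha_l>0$, $u=0$, and (G2). Let $\kappa$ and $K$ be given by \eqref{eq:kappa}.
\begin{itemize}
\item[(a)] $\int_0^\infty E\,dt<\infty$ if and only if $X_0\in D(\A)$.
\item[(b)] For every $R>0$,
\[
\lim_{t\to\infty}t\,\sup\{E(t):X_0\in D(\A),\ \|\A X_0\|\le R\}=\frac{R^2}{4e\kappa}.
\]
\item[(c)] For every $X_0\in\HH$,
\[
\lim_{t\to\infty}t^{3/2}\|X(t)-T(t)X_0\|^2=K\,g(w_l(0))^2.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem \ref{thm:transfer}(c), Lemma \ref{lem:modes}(a), and \eqref{eq:equiv}.

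By Lemma \ref{lem:modes}(c), Theorem \ref{thm:transfer}(b) holds with $p=3/4$. Thus, uniformly on bounded sets of data,
\[
\|X(t)-T(t)X_0\|=O(t^{-3/4}),\qquad y(t)=O(t^{-3/4}),\qquad G(y(t))=O(t^{-3}).
\]
The supremum of $\|T(t)X_0\|$ over $\|\A X_0\|\le R$ is $R\|T(t)\A^{-1}\|$. So (b) follows from Lemma \ref{lem:modes}(b).

For (c), note that $g(y(t))=O(t^{-9/4})$ and $\xi(t)=O(t^{-3/2})$. By Lemma \ref{lem:modes}(c), it suffices to show that the integral in \eqref{eq:parts} is $o(t^{-3/4})$. Its part over $[t/2,t]$ is $O(t^{-3/2}t^{1/4})$. For the remaining part, fix $\varepsilon>0$ and choose $\tilde\xi\in C_c^\infty(0,\infty)$ with $\|\xi-\tilde\xi\|_{L^1}\le\varepsilon$. The contribution of $\xi-\tilde\xi$ is at most $\varepsilon r(t/2)\le C\varepsilon t^{-3/4}$. For large $t$, integration by parts gives
\[
\int_0^{t/2}\tilde\xi(s)T(t-s)q\,ds=\int_0^{t/2}\tilde\xi'(s)T(t-s)\A^{-1}q\,ds.
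\]
This has norm at most $\|\tilde\xi'\|_{L^1}\|T(t/4)\A^{-1}\|\,r(t/4)=O(t^{-5/4})$. Since $\varepsilon$ is arbitrary, (c) follows.
\end{proof}

\begin{remark}
If $X_0\in D(\A^2)$, then $\|T(t)X_0\|=O(1/t)$. For the cubic spring, part (c) therefore gives
\[
t^{3/2}E(t)\to\tfrac12Kk_3^2\,w_l(0)^6.
\]
For data in $\bigcap_kD(\A^k)$ with $w_l(0)\ne0$, the linear energy decays faster than every power of $t$, while the nonlinear energy decays exactly like $t^{-3/2}$.
\end{remark}

\begin{corollary}
Consider the unforced model of \cite{BSSW}, with constant $\alpha,\gamma$ and $g(s)=k_3s^3$. The following are equivalent:
\begin{itemize}
\item[(i)] $\alpha+\gamma>0$;
\item[(ii)] there are $M,\mu>0$ such that $E(t)\le Me^{-\mu t}E(0)$ for all $X_0\in\HH$ and all $k_3>0$;
\item[(iii)] for some $k_3>0$, every solution has $\int_0^\infty E\,dt<\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{thm:exp} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose $\alpha=\gamma=0$. If $\alpha_0+\alpha_l>0$, then (iii) fails by Theorem \ref{thm:boundary}(a), since $D(\A)\ne\HH$. Otherwise the energy is conserved.
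\end{proof}

\section{Conclusion}

For the constant coefficient cable-mass model with a cubic spring, there are three possibilities. With interior damping, all finite energy solutions decay exponentially, uniformly in the data and in the cubic stiffness. With damping on the masses only, all of them tend to zero, and the sharp rates are given by Theorem \ref{thm:boundary}. With no damping, the energy is conserved. The exponential estimate extends to localized damping when $\sqrt\gamma$ is Lipschitz, and it includes the input $u$.

Some questions remain. For a general bounded $\gamma$, Corollary \ref{cor:rates} gives constants that depend on the size of the data. We do not know whether linear exponential stability then implies the uniform estimate of Theorem \ref{thm:exp}. We have kept the left spring linear, and Lemma \ref{lem:freq} uses this. Finally, our results concern the PDE system, and they do not give an error bound for the reduced order model of \cite{BSSW}.

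\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:modes}]
Let $\A_0$ be the generator with $\sigma_2=0$. It is skew-adjoint with compact inverse, and $\A=\A_0-Q$, where $QY=\sum_{j\in\{0,l\}}\alpha_j(Y,B_j)B_j$.

\textbf{Step 1:} We describe the undamped modes. The operator $\A_0$ has an orthonormal basis of eigenvectors $[z,i\omega z]$, with $z$ real and
\[
\beta^2z''=-\omega^2z,\qquad\beta^2z'(0)=(k_0-m_0\omega^2)z(0),\qquad-\beta^2z'(l)=(k_l-m_l\omega^2)z(l).
\]
The eigenvalues $i\omega$ are simple. For large $|\omega|$, put
\[
\vartheta_j=\arctan\frac{\beta\omega}{m_j\omega^2-k_j}=\frac{\beta}{m_j\omega}+O(|\omega|^{-3}).
\]
The left boundary condition gives $z=a\sin(\omega x/\beta-\vartheta_0)$. The right one becomes $\omega l/\beta-\vartheta_0-\vartheta_l\in\pi\mathbb Z$, and the left side of this relation is increasing for large $|\omega|$. So all but finitely many eigenpairs can be written as $(i\omega_n,\Phi_n)$, with $|n|$ large and $\omega_n=n\pi\beta/l+O(|n|^{-1})$. We have $|z(j)|=|a\sin\vartheta_j|$ for $j=0,l$, and
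\[
1=\|\Phi_n\|^2=2\omega_n^2\|z\|_H^2=\omega_n^2a^2l\big(1+O(|n|^{-1})\big).
\]
Therefore
\begin{equation}\label{eq:traces}
|(\Phi_n,B_j)|^2=\frac{\beta^2}{l\,m_j^2\,\omega_n^2}\big(1+O(|n|^{-1})\big).
\end{equation}

\textbf{Step 2:} We construct the damped modes. For large $|n|$ and $|\lambda-i\omega_n|\le\pi\beta/(4l)$, let $P_n(\lambda)$ be the inverse of $\lambda-\A_0$ on $\Phi_n^\perp$, extended by zero on $\Phi_n$. By \eqref{eq:traces},
\[
\|P_n(\lambda)B_j\|^2\le Cn^{-2}+C\sum_{m\ne0,n}m^{-2}(m-n)^{-2}\le Cn^{-2}.
\]
Thus $\|P_nQ\|=O(|n|^{-1})$ and $\|P_nQ\Phi_n\|=O(n^{-2})$. The vector $\Psi(\lambda)=(I+P_n(\lambda)Q)^{-1}\Phi_n$ is analytic in $\lambda$ and equals $\Phi_n+O(n^{-2})$. From $\Psi=\Phi_n-P_nQ\Psi\in D(\A)$ we get
\[
(\lambda-\A)\Psi=\big(\lambda-i\omega_n+(Q\Psi,\Phi_n)\big)\Phi_n,\qquad(Q\Psi,\Phi_n)=\kappa\omega_n^{-2}+O(|n|^{-3}).
\]
By Rouch\'e's theorem, $\A$ has an eigenpair with
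\[
\lambda_n=i\omega_n-\kappa\omega_n^{-2}+O(|n|^{-3}),\qquad\Psi_n=\Phi_n+O(n^{-2}).
\]

\textbf{Step 3:} We expand the semigroup. By Lemma \ref{lem:gen}, $\Psi_n^*=J\overline{\Psi_n}$ is an eigenvector of $\A^*$ with eigenvalue $\overline{\lambda_n}$. Since $J\overline{\Phi_n}=\Phi_n$, it also equals $\Phi_n+O(n^{-2})$. Define
\[
c_n(Y)=\frac{(Y,\Psi_n^*)}{(\Psi_n,\Psi_n^*)}=(Y,\Phi_n)+O(n^{-2})\|Y\|.
\]
The $\lambda_n$ are distinct, so $c_n(\Psi_m)=0$ for $m\ne n$. Also $c_n(T(t)Y)=e^{\lambda_nt}c_n(Y)$, and $c_n(\A Y)=\lambda_nc_n(Y)$ for $Y\in D(\A)$.

Fix $\varepsilon\in(0,1/2)$. From now on, sums and suprema are over $|n|\ge N$, where $N$ is so large that $\re\lambda_n<0$ and
\[
\sum\|\Psi_n-\Phi_n\|^2\le\varepsilon^2,\qquad\sum\|c_n-(\cdot,\Phi_n)\|^2\le\varepsilon^2.
\]
Then $\|\sum a_n\Psi_n\|$ lies between $(1-\varepsilon)\|a\|_{\ell^2}$ and $(1+\varepsilon)\|a\|_{\ell^2}$, and $\|(c_n(Y))\|_{\ell^2}\le(1+\varepsilon)\|Y\|$.

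Let $\mathcal N$ be the common kernel of these $c_n$. It is invariant under $T(t)$ and contains $Y-\sum c_n(Y)\Psi_n$ for each $Y$. For $Y\in\mathcal N$ we have $\sum|(Y,\Phi_n)|^2\le\varepsilon^2\|Y\|^2$. So the orthogonal projection onto the finitely many remaining eigenvectors of $\A_0$ is injective on $\mathcal N$, and $\mathcal N$ is finite dimensional. Hence $\mathcal N\subset D(\A)$, and Theorem \ref{thm:lin} shows that $T(t)$ decays exponentially on $\mathcal N$. For some $C_\varepsilon,\nu>0$ we conclude that
\begin{equation}\label{eq:expansion}
\big|\|T(t)Y\|-\Sigma(t,Y)\big|\le\varepsilon\Sigma(t,Y)+C_\varepsilon e^{-\nu t}\|Y\|,\qquad\Sigma(t,Y)^2=\sum|c_n(Y)|^2e^{2t\re\lambda_n}.
\end{equation}

\textbf{Step 4:} By \eqref{eq:expansion}, $T(\cdot)Y$ is square integrable if and only if $\sum n^2|c_n(Y)|^2<\infty$. Since $\A$ is closed and $\mathcal N\subset D(\A)$, this holds if and only if $Y\in D(\A)$. This proves (a).

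Next, let $s(t)=\sup|\lambda_n|^{-1}e^{t\re\lambda_n}$. Testing with $\Psi_n$ and using \eqref{eq:expansion} gives
\[
s(t)\le\|T(t)\A^{-1}\|\le(1+\varepsilon)^2s(t)+C_\varepsilon e^{-\nu t}\|\A^{-1}\|.
\]
Any finite set of indices contributes an exponentially small amount to $s(t)$, and $\omega_{n+1}/\omega_n\to1$. Therefore $t\,s(t)^2\to\max_{x>0}xe^{-2\kappa x}=1/(2e\kappa)$. Letting $\varepsilon\to0$ proves (b).

Finally, $c_n(q)=-c_n(B_l)/\lambda_n$, so \eqref{eq:traces} gives $|c_n(q)|^2\sim\beta^2/(l\,m_l^2\,\omega_n^4)$. Again finitely many terms are negligible as $t\to\infty$. The sum $\Sigma(t,q)^2$ is thus asymptotic to a Riemann sum in the variable $x=\omega_n/\sqrt t$, with spacing $\pi\beta/(l\sqrt t)$. Counting both signs of $n$,
\[
t^{3/2}\Sigma(t,q)^2\to\frac{2\beta}{\pi m_l^2}\int_0^\infty x^{-4}e^{-2\kappa/x^2}dx=\frac{2\beta}{\pi m_l^2}\cdot\frac{\sqrt\pi}{4(2\kappa)^{3/2}}=K.
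\]
Using \eqref{eq:expansion} and letting $\varepsilon\to0$ proves (c).
\end{proof}

\end{document}
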